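# Infinitely Many Correlated Arms with Budget Constraints: The Minimax Regret of Nested Reservoirs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study budgeted bandits with infinitely many correlated arms. The arms are the leaves of an infinitely branching tree of fixed depth $H$, and every node draws its children from its own unknown reservoir. We assume that expected costs have a known positive lower bound. We also assume that each reservoir generating nodes of depth $h$ satisfies a doubling condition near its best reward-to-cost ratio, with a known exponent $\beta_h$ and a known constant. Siblings need not have similar rewards.

Let $m$ be the largest entry of $(1,\beta_1,\dots,\beta_H)$, and let $k$ be the number of times it occurs. We give an algorithm whose regret under budget $B$ is
$$O\Big(B^{\frac m{m+1}}(\log B\,\log\log B)^{\frac{k-1}{m+1}}\Big).$$
We also construct a Bernoulli instance, with doubling constant $2^{\max_h\beta_h}$, on which every algorithm has regret of this order. Thus the tail exponents combine through their maximum, whereas selecting the arms in advance pays for their sum. The upper bound also holds when the budget is unknown.

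## 1 Introduction

In a budgeted multi-armed bandit, each pull yields a random reward and consumes a random cost, and play ends when the budget is spent. The quality of an arm is its ratio of expected reward to expected cost. When there are too many arms to try, one models a new arm as a draw from a reservoir (Berry et al. 1997). The usual assumption is that a new arm is $\epsilon$-optimal with probability of order $\epsilon^\beta$. It has been used for cumulative regret (Wang, Audibert, and Munos 2009; Bonald and Proutière 2013) and simple regret (Carpentier and Valko 2015). Pilliat (2025) treats more general reservoirs.

Li and Xia (2017) combined the two models. Their algorithm RCB-I draws a set of arms and runs a ratio confidence bound rule on it. Its regret is $B^{\max\{1/2,\,\beta/(1+\beta)\}}$ up to logarithmic factors, and they prove a lower bound of order $B^{\beta/(1+\beta)}$. They leave open the lower bound for $\beta<1$ and the case of correlated arms.

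Large collections of arms are often correlated because they are generated in stages. An advertiser chooses a product, then a keyword for the product, then a text for the keyword. If a good arm needs a good choice at each of $H$ stages, the reservoir exponent can be $\beta_1+\dots+\beta_H$, and the regret above approaches linear growth as $H$ increases. The player can reuse a promising early choice. However, the value of that choice is the value of its best completion, which must itself be found by a noisy search that consumes budget.

Existing work on structured arms makes different assumptions. Clustered and hierarchical bandits have finitely many arms (Pandey, Chakrabarti, and Agarwal 2007; Hong et al. 2022; Martin et al. 2022; Eldowa et al. 2026). $\mathcal X$-armed bandits assume that nearby arms have similar means (Bubeck et al. 2011). Russo and Van Roy (2022) couple infinitely many arms through observed features. The closest model is tree search with progressive widening, for which Auger, Couëtoux, and Teytaud (2013) prove convergence rates whose exponent deteriorates with the depth.

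We determine the minimax regret of the staged problem up to a constant factor, for every fixed depth, under a doubling condition at each node. Our contributions have two parts.

**Algorithm.** We propose Nested Ratio Search (NRS). Its subroutine tests whether a subtree reaches a given ratio. It screens fresh children at increasing precision by calling itself, and each call has a fixed credit (Section 3). Screening fresh arms one at a time is a known idea (Berry et al. 1997; Jamieson, Haas, and Recht 2016; Grossman and Moshkovitz 2016), as is elimination at increasing precision (Even-Dar, Mannor, and Mansour 2006). Our version can be nested, and the nesting costs an unbounded factor only when a level ties with the hardest level below it.

**Theoretical analysis.** We prove matching upper and lower bounds, including the logarithmic factors (Section 4). The lower bound rests on an inequality that limits the information a subtree can release per unit of regret. This inequality passes from children to parent and gains a factor $\log\cdot\log\log$ at each tie. The iterated logarithm comes from a disjoint-events argument in the spirit of Farrell (1964). Section 5 treats unknown budgets. It also gives regret $\sqrt B\,\mathrm{polylog}\,B$ for concave rewards and convex costs in a fixed number of scalar coordinates that the player can resample but never observe.

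## 2 Problem Formulation

Fix $H\ge1$. The nodes of depth $h\in\{0,\dots,H\}$ are the elements of $\mathbb N^h$, and the children of a node are its one-step extensions. The arms are the leaves.

Each node has a hidden type, and the type of the root is fixed. Given all types down to depth $h$, the types at depth $h+1$ are independent. The children of $v$ have a common law, the *reservoir* of $v$, which depends only on the depth and type of $v$. Every array of arms whose law is invariant under the symmetries of the tree is a mixture of such models (Austin and Panchenko 2013, Theorem 1).

The type of an arm $a$ determines the law of its reward and cost $(r,c)\in[0,1]^2$. Given the types, different pulls are independent, but the reward and cost of one pull may be dependent. The means are $u^r_a$ and $u^c_a\ge\lambda$, where $\lambda\in(0,1)$ is known. Put $\rho_a=u^r_a/u^c_a$.

The *value* of an arm is $V_a=\rho_a$. The value $V_v$ of an internal node is the essential supremum of the value of a child, given the type of $v$. Let $\rho^*$ be the value of the root and $\Delta_a=\rho^*-\rho_a$. For a child $w$ of $v$, put
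$$F_v(x)=\mathbb P\{V_w\ge V_v-x\mid\text{type of }v\}.$$

We assume that there are known $\beta_1,\dots,\beta_H>0$ and $c_0\ge1$ such that every node $v$ of depth $h-1$ satisfies
$$F_v(y)\le c_0\,(y/x)^{\beta_h}F_v(x)\qquad(0<x\le y).\tag{1}$$
This *doubling condition* holds if the condition $F_v(\epsilon)=\Theta(\epsilon^{\beta_h})$ of Li and Xia holds at every node with uniform constants. It also allows atoms at the top, and smaller exponents at some nodes.

At round $t$ the player pulls any arm $I_t$ and observes $(r_t,c_t)$. Let $\tau$ be the first round at which the total cost exceeds $B$. The regret is
$$\mathcal R=\rho^*B-\mathbb E\sum_{t<\tau}r_t,$$
where the expectation includes the types.

The quantity $\rho^*B-\sum_{t<\tau}r_t$ equals $\sum_{t\le\tau}(\rho^*c_t-r_t)$, plus $r_\tau$, minus $\rho^*$ times the overshoot of the budget. Since $\mathbb E\tau\le(B+1)/\lambda$, optional stopping gives
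$$|\mathcal R-G|\le1/\lambda,\qquad G:=\mathbb E\sum_{t\le\tau}u^c_{I_t}\Delta_{I_t}.\tag{2}$$
In particular, $\rho^*B$ is within $1/\lambda$ of the optimal reward of a player who sees all types.

For $0\le h\le H$, let $m_h$ be the largest entry of $(1,\beta_{h+1},\dots,\beta_H)$ and let $k_h$ be its multiplicity. Write $m=m_0$ and $k=k_0$. For $x\in(0,1]$ and $B\ge16$, define
$$\psi(x)=\log\tfrac{16}x\,\log\log\tfrac{16}x,\qquad\Gamma_h(x)=x^{-m_h}\psi(x)^{k_h-1},$$
$$\Phi(B)=B^{\frac m{m+1}}(\log B\log\log B)^{\frac{k-1}{m+1}}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $H$, the $\beta_h$, $c_0$ and $\lambda$. With
$$\epsilon=\big(\psi(1/B)^{k-1}/B\big)^{1/(m+1)},$$
we have $\Gamma_0(\epsilon)\asymp B\epsilon\asymp\Phi(B)$ for large $B$.

## 3 Algorithms

Multiplying all rewards by $\lambda$ preserves (1) and multiplies the regret by $\lambda$. In this section and in Section 4.1 we therefore assume $\rho^*\le1$.

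**Testing a subtree.** The subroutine PROBE receives a node $v$, a threshold $\theta\le1$ and a precision $x\in(0,1]$. It returns an arm below $v$ or fails. Its purpose is to distinguish $V_v\ge\theta$ from $V_v\le\theta-x$. The constants $A,S,D$ are fixed in Lemma 1.

> **Algorithm 1: PROBE$(v,\theta,x)$, for $v$ of depth $h$**
>
> 1. If $v$ is an arm, put $q=\lceil A/x^2\rceil$ and pull it up to $q$ times. Fail as soon as the running sum of $\theta c-r$ exceeds $\lambda qx/2$. If this never happens, return $v$.
> 2. If $v$ is internal, put $n=\lfloor\log_2(4/x)\rfloor$, $y_i=2^ix/4$ and $s_i=\lceil S\log(2+\min\{i,n-i\})\rceil$. Set the credit to $D\,\Gamma_h(x)$.
> 3. Take a child $w$ that has never been used. For stages $i=n,n-1,\dots,0$:
>    - Deduct $s_i\Gamma_{h+1}(y_i)$ from the credit, and fail if the credit becomes negative.
>    - Call PROBE$(w,\theta-x/4,y_i)$ a total of $s_i$ times. If fewer than half of these calls return an arm, discard $w$ and restart step 3 with the remaining credit.
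> 4. If $w$ survives all stages, return the result of PROBE$(w,\theta-x/2,x/2)$.

Each call uses only new children or new pulls. Hence, given the type of $v$, it is independent of the past.

**Spending the budget.** The main algorithm locates $\rho^*$ by bisection, finds an arm near that value, and commits to it. It is interrupted whenever the budget runs out.

> **Algorithm 2: NRS**
>
> 1. Put $\ell_j=(2/3)^j$ and $b_0=0$. Let $J\ge0$ be the least integer with $\ell_J\le\epsilon$.
> 2. For $j=0,\dots,J-1$, call PROBE$(\text{root},\,b_j+2\ell_j/3,\,\ell_j/3)$ a total of $8(J-j)$ times. Put $b_{j+1}=b_j+\ell_j/3$ if at least half of the calls return an arm, and $b_{j+1}=b_j$ otherwise.
> 3. For $i=0,1,\dots$, call PROBE$(\text{root},\,b_J-i\ell_J,\,\ell_J)$ until an arm $\hat a$ is returned.
> 4. Pull $\hat a$ from then on.

## 4 Theoretical Analysis

We first bound the regret of NRS, then prove a lower bound for all algorithms, and finally discuss the two results.

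### 4.1 Upper Bound for NRS

**Theorem 1.** *For every instance satisfying (1) with expected costs at least $\lambda$, and every $B\ge16$, NRS has regret $\mathcal R\lesssim\Phi(B)$.*

The proof has three steps. We analyze PROBE, then the bisection, and then the choice of the final arm.

**(S1): Analysis of PROBE.**

**Lemma 1.** *Put $\delta=1/(4H+4)$ and $A=4/(\lambda^2\delta)$. There are constants $S,D,M$ such that every call PROBE$(v,\theta,x)$ at depth $h$ has the following properties, given the type of $v$.*

*(a) It makes at most $M\Gamma_h(x)/x$ pulls, and the sum of $\theta c-r$ over these pulls is at most $M\Gamma_h(x)$.*

*(b) It returns an arm of ratio at most $\theta-x$ with probability at most $\delta$. If $a$ is the returned arm, then $\mathbb E[(\theta-\rho_a)^+;\text{ no failure}]\le2x$.*

*(c) If $V_v\ge\theta$, it fails with probability at most $(H-h+1)\delta\le1/4$.*

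We use downward induction on $h$.

**(S1-1): Arms.** Here $\Gamma_H(x)=1/x$, and (a) follows from the stopping rule. If $\theta<0$, the test always passes and $\rho_v>\theta$, so (b) and (c) hold.

Otherwise $\theta c-r$ has variance at most $1$ and mean $u^c_v(\theta-\rho_v)$. If $\rho_v\ge\theta$, Kolmogorov's inequality bounds the failure probability by $4/(\lambda^2qx^2)\le\delta$, which is (c). If $\theta-\rho_v\ge x$, Chebyshev's inequality gives
$$\mathbb P\{\text{pass}\}\le\frac4{\lambda^2q(\theta-\rho_v)^2}\le\frac{\delta x^2}{(\theta-\rho_v)^2}.\tag{3}$$

**(S1-2): Properties (a) and (b).** Let $M'$ be the constant in (a) at depth $h+1$. Every direct subcall has precision $y\ge x/4$ and threshold in $[\theta-x/2,\theta]$. It therefore makes at most $4M'\Gamma_{h+1}(y)/x$ pulls, over which the sum of $\theta c-r$ is at most $3M'\Gamma_{h+1}(y)$. The total of $\Gamma_{h+1}(y)$ over all direct subcalls is at most
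$$D\Gamma_h(x)+\Gamma_{h+1}(x/2)\lesssim\Gamma_h(x).$$
This proves (a).

At any depth, the returned arm must pass one final test, with precision $x'=2^{h-H}x$ and threshold $\theta-x+x'$. By (3), an arm of ratio $\theta-x-z$ with $z\ge0$ passes this test with probability at most $\delta x'^2/(x'+z)^2$. This probability is at most $\delta$, and its product with $z$ is at most $x$. This proves (b).

**(S1-3): Property (c).** Let $h<H$ and $V_v\ge\theta$. Write $\beta=\beta_{h+1}$ and $\theta'=\theta-x/4$.

Consider stage $i$. If $V_w\ge\theta'$, each call returns an arm with probability at least $3/4$. If $V_w\le\theta'-y_i$, each call does so with probability at most $1/4$, because all arms below $w$ almost surely have ratio at most $V_w$. In both cases Hoeffding's inequality bounds the probability of the wrong decision by $e^{-s_i/8}$. Moreover,
$$\sum_ie^{-s_i/8}\le\eta:=2\sum_{j\ge2}j^{-S/8}.$$
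Choose $S$ so large that, at every depth, $\eta\le2^{-\beta-1}$ and $4c_04^\beta\eta\le\delta/2$.

Suppose first that the credit is unlimited. The screenings of successive children are then i.i.d. Put
$$z=V_v-\theta'\ge y_0,\qquad f=F_v(z)=\mathbb P\{V_w\ge\theta'\}>0.$$
A child survives with probability at least $(1-\eta)f\ge f/2$.

Let $\kappa(w)$ be the least $i\ge0$ with $V_w>\theta'-y_i$. We have $\kappa(w)\le n+1$, since $y_{n+1}>1$. By (1),
$$\mathbb P\{\kappa(w)\le j\}\le F_v(z+y_j)\le c_02^{(j+1)\beta}f.$$
A child with $\kappa(w)=j$ passes each of the stages $0,\dots,j-1$ with conditional probability at most $\eta$. Since $2^\beta\eta\le1/2$, summing over $j$ gives
$$\mathbb P\{w\text{ reaches stage }i\}\le c_0f\sum_{u\ge0}2^{(i+2+u)\beta}\eta^u\le2c_04^\beta\,2^{i\beta}f,\tag{4}$$
$$\mathbb P\{w\text{ survives},\ \kappa(w)\ge1\}\le c_0f\sum_{j\ge1}2^{(j+1)\beta}\eta^j\le2c_04^\beta\eta f.\tag{5}$$

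By (5), the first survivor has $\kappa(w)=0$, that is $V_w>\theta-x/2$, except with probability $\delta/2$. By (4) and Wald's identity, the expected credit used through the first survivor is at most
$$4c_04^\beta\sum_{i=0}^n2^{i\beta}s_i\,\Gamma_{h+1}(y_i).\tag{6}$$
The sum in (6) is $\lesssim\Gamma_h(x)$, as the following three cases show.

- If $\beta<m_{h+1}$, its terms are $\lesssim\Gamma_{h+1}(x)\,2^{-(m_{h+1}-\beta)i}\log(2+i)$, and $\Gamma_h=\Gamma_{h+1}$.
- If $\beta>m_{h+1}$, its terms are $\lesssim x^{-\beta}y_i^{\beta-m_{h+1}}\psi(y_i)^H\log(2+n-i)$. Since $y_i\asymp2^{-(n-i)}$, the sum is $\lesssim x^{-\beta}=\Gamma_h(x)$.
- If $\beta=m_{h+1}$, its terms are $\lesssim\Gamma_{h+1}(x)\log(2+n)$. The sum is $\lesssim\Gamma_{h+1}(x)\psi(x)=\Gamma_h(x)$.

By Markov's inequality, for a large enough $D$ the credit runs out with probability at most $\delta/2$. If $V_w>\theta-x/2$, the call in step 4 fails with probability at most $(H-h)\delta$. Adding the three error probabilities proves (c), and with it Lemma 1.

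**(S2): Regret of the bisection.** We let steps 2 and 3 of NRS run to completion even if the budget ends earlier. This can only increase the sum defining $G$, whose terms are nonnegative. By optional stopping, their contribution is the expected sum of $\rho^*c-r$ over their pulls. By Lemma 1(a), each call at the root satisfies
$$\sum(\rho^*c-r)\le M\Gamma_0(x)\big(1+|\rho^*-\theta|/x\big).\tag{7}$$

The intervals $[b_j,b_j+\ell_j]$ are nested, and the first contains $\rho^*$. By Lemma 1(b), (c) and Hoeffding's inequality, $\rho^*$ is first excluded in iteration $i$ with probability at most $e^{-(J-i)}$. In that case $|\rho^*-b_j|\le\ell_i$ for all later $j$. Since $9/4<e$,
$$\mathbb E(\rho^*-b_j)^2\le\ell_j^2+\ell_J^2\sum_{i<J}\Big(\frac9{4e}\Big)^{J-i}\lesssim\ell_j^2.\tag{8}$$
By (7) and (8), the contribution of step 2 is
$$\lesssim\sum_{j<J}(J-j)\Gamma_0(\ell_j)\lesssim\Gamma_0(\ell_J),$$
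where we used $\Gamma_0(\ell_j)\le(2/3)^{J-j}\Gamma_0(\ell_J)$.

**(S3): Regret of the final arm.** Put $U=|\rho^*-b_J|/\ell_J$, and let $N$ be the number of calls in step 3. Every call with $i\ge U$ succeeds with probability at least $3/4$. Hence (8) gives $\mathbb E(U+N)^2\lesssim1$.

All thresholds in step 3 are within $(U+N)\ell_J$ of $\rho^*$. By (7), the contribution of step 3 is
$$\lesssim\Gamma_0(\ell_J)\,\mathbb E[N(1+U+N)]\lesssim\Gamma_0(\ell_J).$$
Applying Lemma 1(b) to each call gives
$$\mathbb E\Delta_{\hat a}\le\ell_J\,\mathbb E(U+N)+2\ell_J\,\mathbb EN\lesssim\ell_J.$$
By Wald's identity, step 4 contributes at most $(B+1)\mathbb E\Delta_{\hat a}$. Therefore
$$G\lesssim\Gamma_0(\ell_J)+B\ell_J\lesssim\Phi(B),$$
and (2) completes the proof of Theorem 1. ∎

### 4.2 Lower Bound for Any Algorithm

**Theorem 2.** *Fix $H$, $\beta_1,\dots,\beta_H>0$ and $\lambda\in(0,1)$. There is an instance with Bernoulli rewards and costs, satisfying (1) with $c_0=2^{\max_h\beta_h}$, on which every algorithm has regret $\mathcal R\gtrsim\Phi(B)$ for all sufficiently large $B$. The instance does not depend on $B$. The algorithm may know $B$, $\rho^*$ and the rule generating the types.*

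Write $d^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. We use the standard facts that $d^2\le\mathrm{KL}$, that both divergences are jointly convex, and that
$$\mathbb E_PY\le2\,\mathbb E_QY+2d^2(P,Q)\qquad(0\le Y\le1).\tag{9}$$
Also, $dP/dQ\le K$ implies $\mathrm{KL}(P,Q)\le(1+\sqrt K)^2d^2(P,Q)$. This follows from $u\log u-u+1\le(u-1)^2$.

**(S1): The instance.** Let $\mathcal D=\{1,\frac12,\frac14,\dots\}$. Give each node of depth $h\ge1$ an independent label $\xi\in\mathcal D$, with $\mathbb P\{\xi\le y\}=y^{\beta_h}$ for $y\in\mathcal D$. The *grade* of a node is the largest label on its path, and the root has grade $0$. The type of a node is its grade.

An arm of grade $g$ has independent Bernoulli cost and reward, with means $\lambda$ and $\lambda(\frac12-\frac g4)$. A node of grade $g$ then has value $\frac12-\frac g4$, and $F_v(x)=\mathbb P\{\xi\le g+4x\}$. For a label of depth $h$,
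$$2^{-\beta_h}\min\{z,1\}^{\beta_h}\le\mathbb P\{\xi\le z\}\le\min\{z,1\}^{\beta_h},$$
so (1) holds.

The first $T=\lfloor B\rfloor$ pulls are always made. Let $W$ be the expected sum of their grades, so that $G\ge\lambda W/4$. It suffices to prove $W\gtrsim\Phi(B)$. The costs carry no information, and we regard them as part of the player's random seed.

**(S2): Information per unit of loss.** A *strategy at depth $h$* is a randomized rule that pulls arms below one node of depth $h$. It makes a bounded number of pulls and may stop at any time. For $g\in\mathcal D$, let $Q_g$ be the law of its transcript, including its seed, when that node has grade $g$. The labels below the node are random and hidden.

We define the *loss* of a strategy in two ways:

- If $m=1$, the loss is the sum of the grades of the pulled arms, counted once per pull.
- If $m>1$, the loss is the number of distinct arms pulled.

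Let $L_g$ be the expected loss under grade $g$. In both cases the loss is additive over children. The expected loss of the player's first $T$ pulls is $\lesssim W$. For $m>1$, this holds because the label of a newly pulled arm is independent of the past and has a positive mean.

We prove two statements, each for all strategies at depth $h$ and all $g\in\mathcal D$:
$$\mathrm{KL}(Q_g,Q_{g'})\lesssim\frac{L_g}{\Gamma_h(g)}\quad\text{for all }g'\in\mathcal D,\ g'<g,\tag{$\mathrm I_h$}$$
$$g^{\beta_h}\sup_{g'<g}d^2(Q_g,Q_{g'})\lesssim\frac1{\Gamma_{h-1}(g)}\sum_{y\in\mathcal D,\,y\ge g}y^{\beta_h}L_y.\tag{$\mathrm J_h$}$$
The induction starts at the deepest occurrence of the exponent $m$, moves toward the root, and ends with $(\mathrm J_1)$.

**(S2-1): The start.** Suppose $m=1$. One pull of an arm of grade $g$ has divergence $\lesssim g^2$ from grade $g'$, and loss $g$. This gives $(\mathrm I_H)$.

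Suppose $m>1$, and let $h$ be the largest index with $\beta_h=m$. Then $\Gamma_{h-1}(g)=g^{-m}$. The decision to make a first pull does not depend on the grade, so
$$d^2(Q_g,Q_{g'})\le2\,\mathbb P\{\text{some pull is made}\}\le2L_1.$$
This gives $(\mathrm J_h)$.

**(S2-2): $(\mathrm I_h)$ implies $(\mathrm J_h)$.** At every depth where this implication is needed, $m_h=m$. If $\beta_h<m$, then $\Gamma_{h-1}=\Gamma_h$, and the term $y=g$ suffices. If $\beta_h=m$, we must gain the factor $\psi(g)$. This is proved in Appendix A.

**(S2-3): $(\mathrm J_h)$ implies $(\mathrm I_{h-1})$.** Fix a strategy at depth $h-1$ and grades $g'<g$. Write $\beta=\beta_h$ and $\pi(y)=\mathbb P\{\xi=y\}=(1-2^{-\beta})y^\beta$.

For each child $w$, define an *induced strategy* at depth $h$. It runs the given strategy, makes the requested pulls below $w$, and simulates all other children with parent grade $g$. Denote its laws and losses by $Q^w_y$ and $L^w_y$. When the parent of $w$ has grade $g$ or $g'$, the induced transcript has law
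$$\bar Q^w_g=\sum_{y>g}\pi(y)Q^w_y+g^\beta Q^w_g\qquad\text{or}\qquad\bar Q^w_{g'}=\sum_{y>g}\pi(y)Q^w_y+g^\beta\tilde Q^w,$$
respectively. Here $\tilde Q^w$ is a mixture of the laws $Q^w_y$ with $y\le g$, and it gives weight $1-2^{-\beta}$ to $Q^w_g$.

Thus $dQ^w_g/d\tilde Q^w$ is bounded by a constant. Convexity and $(\mathrm J_h)$ give
$$\mathrm{KL}(\bar Q^w_g,\bar Q^w_{g'})\le g^\beta\,\mathrm{KL}(Q^w_g,\tilde Q^w)\lesssim g^\beta d^2(Q^w_g,\tilde Q^w)\lesssim\frac{\sum_{y\ge g}\pi(y)L^w_y}{\Gamma_{h-1}(g)}.$$

The children are independent given the parent's grade. Hence the likelihood ratio of the full transcript is the product of the likelihood ratios of the histories observed in the children. Taking the expected logarithm under grade $g$ gives
$$\mathrm{KL}(Q_g,Q_{g'})=\sum_w\mathrm{KL}(\bar Q^w_g,\bar Q^w_{g'}).$$
The numerators above sum to at most $L_g$, which proves $(\mathrm I_{h-1})$.

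**(S3): From information to regret.** For each child $w$ of the root, form the induced strategy of the player's first $T$ pulls. Now the other children are simulated under the true law. Let $T_w$ be the number of pulls below $w$, and put $p_w=\sup_{y<g}d^2(Q^w_g,Q^w_y)$. For $y<g$, (9) gives
$$\mathbb E_yT_w\le2\,\mathbb E_gT_w+2Tp_w.$$
Weight this inequality by $\pi(y)$, with $\beta=\beta_1$, and sum over $y<g$ and over $w$. Since $g^{\beta_1}\lesssim\pi(g)$, we obtain
$$T=\sum_w\sum_y\pi(y)\mathbb E_yT_w\lesssim\sum_w\sum_{y\ge g}\pi(y)\mathbb E_yT_w+T\sum_wg^{\beta_1}p_w\lesssim\frac Wg+\frac{TW}{\Gamma_0(g)}.$$
The last step uses $(\mathrm J_1)$, and the fact that each pull counted in the first sum has grade at least $g$.

Therefore $W\gtrsim\min\{Tg,\Gamma_0(g)\}$. Taking $g\in\mathcal D$ within a factor $2$ of $\epsilon$ proves Theorem 2. ∎

### 4.3 Discussions

Write $\sigma=\beta_1+\dots+\beta_H$.

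1. **The rate is exact.** For $c_0\ge2^{\max_h\beta_h}$, the minimax regret under (1) is $\Theta(\Phi(B))$. A level with $\beta_h<m$ changes only the constant. Each additional occurrence of $m$ costs a factor $(\log B\log\log B)^{1/(m+1)}$. The entry $1$ in the definition of $m$ represents the observation noise.

2. **Independent arms.** For $H=1$, the rate is $\sqrt B$ if $\beta<1$, $\sqrt{B\log B\log\log B}$ if $\beta=1$, and $B^{\beta/(1+\beta)}$ if $\beta>1$. Our hard instance then satisfies the two-sided assumption of Li and Xia, so this closes the gaps between their bounds.

3. **Selecting arms in advance makes the exponents add.** Suppose that, like RCB-I, an algorithm fixes $K$ arms before observing anything, first pulls each once, and uses no others. In the instance of Theorem 2, an arm has grade at most $y$ with probability at most $y^\sigma$. With probability at least $1/2$, all $K$ grades therefore exceed $(2K)^{-1/\sigma}$. Hence
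$$W\gtrsim\min\{K,T\}+TK^{-1/\sigma}\gtrsim B^{\sigma/(1+\sigma)}.$$
When all $\beta_h=1$, this is $B^{H/(H+1)}$, while NRS has regret $O(\sqrt B\,(\log B\log\log B)^{H/2})$.

4. **A lower bound on the tails is not enough.** Suppose we assume only $F_v(x)\ge x^{\beta_h}$ for $x\le1$. Mark each node of depth $h$ independently with probability $\gamma^{\beta_h}$. Give ratio $\frac12$ to arms whose whole path is marked, and ratio $\frac12-\gamma$ to the others, with Bernoulli observations as before. This instance satisfies the weaker assumption.

   Compare it with the law under which all ratios equal $\frac12-\gamma$ and the marks are irrelevant. Under that law, fully marked arms receive $\gamma^\sigma T$ pulls in expectation. The divergence from it to the true joint law of marks and transcript is thus $\lesssim\gamma^{\sigma+2}T$. Take $\gamma$ to be a small multiple of $T^{-1/(\sigma+2)}$. Pinsker's inequality then gives regret $\gtrsim B^{(\sigma+1)/(\sigma+2)}$ for large $B$. This adapts the usual argument for many optimal arms (see de Heide et al. 2021).

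## 5 Extensions to Any Budgets and to Hidden Coordinates

**Unknown budget.** Run NRS in epochs with budgets $16,32,64,\dots$, using new children of the root in each epoch. An epoch ends when its own spending exceeds its budget.

**Theorem 3.** *Under the assumptions of Theorem 1, this algorithm has regret $\lesssim\Phi(B)$ for every $B\ge16$, without knowing $B$.*

*Proof.* Only epochs with budget $b\le2B$ can begin. By the proof of Theorem 1, such an epoch contributes $\lesssim\Phi(b)\lesssim\Phi(B)\sqrt{b/B}$ to $G$. Sum the geometric series and apply (2). ∎

**Hidden coordinates.** Suppose that an arm is assembled from $H$ parts, one per slot. A new part for slot $h$ has an independent hidden coordinate in a convex body $K_h\subset\mathbb R^{d_h}$. Its density is positive on $K_h$ and varies there by a factor of at most $\Lambda$. The player can draw new parts and reuse old ones, but never sees a coordinate.

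**Theorem 4.** *Suppose that the expected reward is continuous and concave on $\prod_hK_h$, and that the expected cost is continuous, convex and at least $\lambda$. If the $d_h$, $\lambda$ and $\Lambda$ are known, then the bounds of Theorems 1 and 3 hold with $\beta_h=d_h$. In particular, if every $d_h=1$, the regret is*
$$O\big(\sqrt B\,(\log B\log\log B)^{H/2}\big).$$

*Proof.* Let a node of depth $h$ be a choice of the first $h$ parts, where each child uses a newly drawn part. By continuity, its value is the maximum ratio over its completions.

Fix $v$ of depth $h-1$, with best completion $z^*$. The function $\phi=V_vu^c-u^r$ is convex and vanishes at $z^*$. If a completion $z$ has ratio at least $V_v-y$, then $\phi(z)\le y$. For $x\le y$ and $s=\lambda x/y$, convexity gives
$$\phi\big((1-s)z^*+sz\big)\le\lambda x,$$
so this point has ratio at least $V_v-x$.

Thus the set of coordinates in $K_h$ with value at least $V_v-x$ contains a copy, scaled by $s$, of the corresponding set for $y$. Comparing volumes gives (1) with $\beta_h=d_h$ and $c_0=\Lambda\lambda^{-\max_hd_h}$. ∎

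Square-root regret is known for stochastic convex bandits when the player can choose points in the domain (Agarwal et al. 2011). Theorem 4 obtains the same power of $B$ for a fixed number of scalar coordinates, using only resampling. We do not claim that its logarithmic factor is optimal.

## 6 Conclusion and Future Work

We have determined the minimax regret, up to constants, of budgeted bandits with nested doubling reservoirs of fixed depth. It depends only on the largest of the exponents $1,\beta_1,\dots,\beta_H$ and on its multiplicity.

Three questions remain. First, NRS needs the $\beta_h$, $c_0$ and $\lambda$, and the cost of adapting to them is not settled here. Second, our constants are not polynomial in $H$, and Theorem 2 shows that the power of the logarithm must grow with $H$ in general. Whether the convex model of Theorem 4 with scalar coordinates admits regret $\mathrm{poly}(H,\log B)\sqrt B$ is open. Third, it would be useful to treat trees of unbounded depth.

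## Notations

| Notation | Meaning |
|---|---|
| $B$, $\lambda$ | budget; lower bound on expected costs |
| $H$, $\beta_h$, $c_0$ | depth; doubling exponents and constant |
| $\rho_a$, $V_v$, $\rho^*$ | ratio of an arm; value of a node; value of the root |
| $F_v$ | upper tail of the reservoir of $v$ |
| $m$, $k$ | maximum of $(1,\beta_1,\dots,\beta_H)$; its multiplicity |
| $\Gamma_h(x)$ | cost scale for testing a node of depth $h$ at precision $x$ |
| $\Phi(B)$ | minimax rate |

## References

Agarwal, A.; Foster, D. P.; Hsu, D.; Kakade, S. M.; and Rakhlin, A. 2011. Stochastic convex optimization with bandit feedback. In *NIPS*.

Auger, D.; Couëtoux, A.; and Teytaud, O. 2013. Continuous upper confidence trees with polynomial exploration – consistency. In *ECML PKDD*.

Austin, T., and Panchenko, D. 2013. A hierarchical version of the de Finetti and Aldous–Hoover representations. arXiv:1301.1259.

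Berry, D. A.; Chen, R. W.; Zame, A.; Heath, D. C.; and Shepp, L. A. 1997. Bandit problems with infinitely many arms. *Annals of Statistics* 25.

Bonald, T., and Proutière, A. 2013. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. In *NIPS*.

Bubeck, S.; Munos, R.; Stoltz, G.; and Szepesvári, C. 2011. $\mathcal X$-armed bandits. *JMLR* 12.

Carpentier, A., and Valko, M. 2015. Simple regret for infinitely many armed bandits. In *ICML*.

de Heide, R.; Cheshire, J.; Ménard, P.; and Carpentier, A. 2021. Bandits with many optimal arms. In *NeurIPS*.

Eldowa, K.; Rahier, T.; Cablant, A.; Mertikopoulos, P.; and Gaillard, P. 2026. Leveraging similarities in multi-armed bandits. arXiv:2606.23414.

Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.

Farrell, R. H. 1964. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35.

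Grossman, O., and Moshkovitz, D. 2016. Amplification and derandomization without slowdown. In *FOCS*.

Hong, J.; Kveton, B.; Katariya, S.; Zaheer, M.; and Ghavamzadeh, M. 2022. Deep hierarchy in bandits. In *ICML*.

Jamieson, K.; Haas, D.; and Recht, B. 2016. The power of adaptivity in identifying statistical alternatives. In *NIPS*.

Li, H., and Xia, Y. 2017. Infinitely many-armed bandits with budget constraints. In *AAAI*.

Martin, M.; Mertikopoulos, P.; Rahier, T.; and Zenati, H. 2022. Nested bandits. In *ICML*.

Pandey, S.; Chakrabarti, D.; and Agarwal, D. 2007. Multi-armed bandit problems with dependent arms. In *ICML*.

Pilliat, E. 2025. Adaptive algorithms for infinitely many-armed bandits: A unified framework. arXiv:2510.27319.

Russo, D., and Van Roy, B. 2022. Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research* 47.

Wang, Y.; Audibert, J.-Y.; and Munos, R. 2009. Algorithms for infinitely many-armed bandits. In *NIPS*.

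## Appendix A: Detailed Derivations of (S2-2) in the Proof of Theorem 2

Assume $(\mathrm I_h)$ and $\beta_h=m_h=m$. Put $j=k_h-1$, so that $\Gamma_h(y)=y^{-m}\psi(y)^j$ and $\Gamma_{h-1}=\Gamma_h\psi$.

Fix a strategy at depth $h$. In this appendix, a subscript $i$ refers to the grade $2^{-i}$. Put
$$\psi_i=\psi(2^{-i}),\qquad z_i=\frac{L_i}{\Gamma_h(2^{-i})},\qquad X=\sum_{i=0}^n\psi_i^jz_i.$$
Statement $(\mathrm I_h)$ says that $\mathrm{KL}(Q_i,Q_{i'})\lesssim z_i$ for $i'>i$. Fix $n'>n$ and put $p=d^2(Q_n,Q_{n'})$. To prove $(\mathrm J_h)$ for $g=2^{-n}$, we must show
$$X\gtrsim p\,\psi_n^{j+1}.\tag{10}$$

Since $p\lesssim z_n$, this holds for bounded $n$. We may therefore assume that $n$ exceeds a large constant, that $p>0$, and that
$$X\le p\,\psi_n^{j+1}\le p\,n^\nu,\qquad\nu=2H+2.\tag{11}$$

The idea is that a strategy which separates two very small grades must sometimes continue for a long time. Under each larger grade, it must then often stop in a time window specific to that grade. These windows overlap little, so most of them are unlikely under $Q_n$. This forces the divergences $\mathrm{KL}(Q_i,Q_n)$ to be large.

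### A.1 An Observable Clock

If $m=1$, let $N$ be the number of pulls and put $\alpha=2$. If $m>1$, let $N$ be the number of distinct arms pulled and put $\alpha=m$. Write $t_i=2^{\alpha i}$.

Every strategy at depth $h$ satisfies
$$\mathrm{KL}(Q_i,Q_{i'})\lesssim\mathbb E_iN/t_i\qquad(i'>i).\tag{12}$$
For $m>1$ this follows from $(\mathrm I_h)$. For $m=1$, condition on all labels. The two grades of any arm then differ by at most $2^{-i}$, so each pull contributes $\lesssim4^{-i}$. Removing the labels from the joint law cannot increase the divergence.

We also have $\mathbb E_iN\le t_i\psi_i^jz_i$. For $m>1$ this is an identity. For $m=1$ it holds because every pull has loss at least $2^{-i}$. With (11) and $\psi_i\ge1$, this gives
$$\mathbb E_iN\le t_i\,pn^\nu,\qquad z_i\le pn^\nu\qquad(0\le i\le n).\tag{13}$$

### A.2 Truncated Strategies

By (9), (13) and Markov's inequality, $Q_{i'}\{N\ge t_u\}\lesssim pn^\nu$ whenever $u\le n$ and $i'\ge u$. Moreover,
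$$\min\{N,t_i\}\le\sum_{u=0}^it_{u+1}\mathbf 1\{N\ge t_u\}.$$
It follows that
$$\mathbb E_{i'}\min\{N,t_i\}\lesssim t_i\,pn^\nu\qquad(i\le n,\ i'\ge i).$$

Let $Q^{[i]}$ denote the laws of the strategy stopped just before its clock would exceed $t_i$. The event $\{N>t_i\}$ is determined by this truncated transcript. Put $\omega=\lceil(\nu+1)\log_2n\rceil$. Applying (12) to the truncated strategy gives
$$d^2\big(Q^{[i]}_{i'},Q^{[i]}_{i''}\big)\lesssim p/n\qquad(0\le i\le n,\ \ i+\omega\le i'<i'').\tag{14}$$
Markov's inequality and (13) also give
$$Q_i\{N>t_{i+\omega}\}\le p/n\qquad(0\le i\le n).\tag{15}$$

### A.3 Each Grade Gives Mass to Its Own Window

Let $E=\{N>t_{n-\omega}\}$. Outside $E$, the full transcript agrees with the transcript truncated at $t_{n-\omega}$. Therefore
$$p\le d^2\big(Q_n^{[n-\omega]},Q_{n'}^{[n-\omega]}\big)+Q_n(E)+Q_{n'}(E)\lesssim p/n+Q_n(E),$$
where we used (14), and (9) for the truncated laws. For large $n$ this gives $Q_n(E)\gtrsim p$.

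Let $\mathcal I$ be the set of integers in $[0.6n,0.9n]$. For $i\in\mathcal I$, define the window
$$E_i=\{t_{i-\omega}<N\le t_{i+\omega}\}.$$
Apply (9) and (14) to the strategy truncated at $t_{i-\omega}$. This gives
$$p\lesssim Q_n\{N>t_{i-\omega}\}\lesssim Q_i\{N>t_{i-\omega}\}+p/n.$$
Together with (15), this yields a constant $c>0$ such that, for large $n$,
$$Q_i(E_i)\ge cp\qquad(i\in\mathcal I).\tag{16}$$

### A.4 Most Windows Are Unlikely under $Q_n$

For $n/4\le i\le n$ we have $\psi_i\asymp\psi_n\asymp n\log n$. Hence (11) provides an index $i_0\in[n/4,n/2]$ with $z_{i_0}\lesssim p\log n$. By (9), $(\mathrm I_h)$ and (15),
$$Q_n\{N>t_{i_0+\omega}\}\lesssim p\log n.$$

For large $n$, every $E_i$ with $i\in\mathcal I$ lies inside this event. Each value of $N$ belongs to at most $2\omega$ windows. Therefore
$$\sum_{i\in\mathcal I}Q_n(E_i)\lesssim p\log^2n.$$
For large $n$, at least half of the indices in $\mathcal I$ thus satisfy $Q_n(E_i)\le p/\sqrt n$.

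Data processing gives $\mathrm{KL}(P,Q)\ge P(E)\big(\log\frac{P(E)}{Q(E)}-1\big)$ for any event $E$. For each of these indices, (16) therefore implies
$$z_i\gtrsim\mathrm{KL}(Q_i,Q_n)\ge cp\big(\log(c\sqrt n)-1\big)\gtrsim p\log n.$$
Summing over them gives
$$X\gtrsim\psi_n^j\cdot n\cdot p\log n\asymp p\,\psi_n^{j+1},$$
which is (10). ∎
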